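\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Universality for\\ Oscillatory State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rusch and Rus that a single block of a
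linear oscillatory state-space model (LinOSS) approximates every causal and
continuous operator, uniformly on a compact set of inputs. The existing proofs
first reconstruct the input signal from finitely many oscillators, with uniform
error estimates. We show that this step can be omitted. By uniqueness of Fourier
coefficients, the oscillators distinguish any two input histories. Compactness
turns this into a single inequality, and the inequality yields a Lipschitz
readout through an explicit minimum. The only other ingredient is the classical
approximation theorem for shallow networks on $\R^m$, which the original proof
also uses. For ReLU and $\tanh$, a brief supplement removes the need for any
cited result.
\end{abstract}

\section{Introduction}
A LinOSS block passes a signal through uncoupled harmonic oscillators and applies
a shallow neural network to their positions. \citet[Theorem 3.3]{linoss}, who
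introduced the model, proved that such blocks are universal among causal and
continuous operators. Later work on oscillatory models builds on this theorem
\citep{dlinoss,chandra}.

The substance of their proof lies in a quoted result, the fundamental lemma of
\citet[Lemma 3.5]{lanthaler}. It says that the target operator is close to a
continuous function of time and of finitely many oscillator positions. That
lemma rests in turn on a reconstruction lemma, which recovers the past of the
input from those positions in the supremum norm, uniformly over all admissible
inputs and times.

However, the readout never has to recover the input. It only has to tell apart
situations that call for different outputs. In this article, we base the whole
proof on this weaker requirement. Our contributions are:
\begin{itemize}
\item we treat the bias as one more input channel, so that a single appeal to
uniqueness of Fourier coefficients identifies both the current time and the past
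input (Section \ref{sec:past}).
\item we deduce the full theorem from an increasing open cover and an explicit
formula, without the fundamental lemma or the reconstruction lemma
(Section \ref{sec:univ}).
\item we check that no difficulty is concealed in the two textbook facts that we
use, by proving the first and, for ReLU and $\tanh$, bypassing the second
(Appendix \ref{app}).
\end{itemize}
The proof is complete at the end of Section \ref{sec:univ} and does not depend
on the appendix.

\section{The oscillatory state-space model}
Fix $T>0$. A LinOSS block maps an input $\bu:[0,T]\to\R^p$ to an output
$\bz:[0,T]\to\R^q$ according to
\begin{align}
\by''(t)&=-\bA\by(t)+\bB\bu(t)+\bb,\qquad \by(0)=\by'(0)=\mathbf{0},
\label{eq:ode}\\
\bz(t)&=\bW\sigma\big(\tilde\bW\by(t)+\tilde\bb\big).
\label{eq:readout}
\end{align}
Here $\bA\in\R^{m\times m}$ is diagonal, $\bB\in\R^{m\times p}$, $\bb\in\R^m$,
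$\tilde\bW\in\R^{\tilde m\times m}$, $\tilde\bb\in\R^{\tilde m}$,
$\bW\in\R^{q\times\tilde m}$, and the activation $\sigma:\R\to\R$ acts on each
coordinate. We write $|\cdot|$ for the Euclidean norm and $C_0([0,T];\R^p)$ for
the continuous signals with $\bu(0)=\mathbf{0}$, normed by
$\|\bu\|_\infty=\max_t|\bu(t)|$. An operator
$\Phi:C_0([0,T];\R^p)\to C_0([0,T];\R^q)$ is
\begin{enumerate}
\item \emph{causal} if $\Phi(\bu)(t)=\Phi(\bv)(t)$ whenever $\bu=\bv$ on $[0,t]$;
\item \emph{continuous} if it is continuous for $\|\cdot\|_\infty$ on both spaces.
\end{enumerate}

\subsection{Background}
We use two classical facts, neither of which concerns operators.
\begin{enumerate}
\item[(F)] \emph{Uniqueness of Fourier coefficients.} If $g:[0,T]\to\R$ is
piecewise continuous and $\int_0^T g(\tau)\sin(k\pi\tau/T)\,d\tau=0$ for all
integers $k\ge1$, then $g$ vanishes outside a finite set.
\item[(N)] \emph{Density of shallow networks.} On a compact subset of $\R^m$,
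every continuous map $\Psi:\R^m\to\R^q$ is a uniform limit of maps
$\xi\mapsto\bW\sigma(\tilde\bW\xi+\tilde\bb)$.
\end{enumerate}
Fact (F) is \citet[Chapter 2, Theorem 2.1]{stein}, applied to the odd extension
of $g$. Fact (N) holds for every continuous $\sigma$ that is not a polynomial,
in particular for ReLU and $\tanh$; apply \citet{leshno} or
\citet[Theorem 3.1]{pinkus} to each output coordinate. We allow any activation
for which (N) holds. This is the same property of $\sigma$ that \citet{linoss}
invoke.

\subsection{Comparison with related work}
The closest works are \citet{linoss} and \citet{lanthaler}. From them we take the
observations that a forced oscillator computes a sine transform of the past
input, and that the bias can keep track of time. They then invert the transform
approximately \citep[Lemma B.1]{lanthaler} and apply $\Phi$ to the result. This
is delicate because the odd extension of the time-reversed input generally jumps
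at the present time, so that its sine series does not converge uniformly. One
has to smooth the signal, truncate and discretize the inversion formula, and
control each error uniformly by equicontinuity. \citet{huang} refine this route
and obtain rates under additional regularity assumptions. Our proof contains none
of these steps. Like the original theorem, it gives no bound on the size of the
block.

The principle that distinguishing inputs suffices for approximation goes back to
\citet{boyd} and is standard in reservoir computing \citep{maass,grigoryeva}; see
\citet[Proposition 5.2]{alvarez} for a recent version. We borrow this principle.
Those results concern time-invariant filters with fading memory and are proved
with the Stone--Weierstrass theorem. They could be adapted to LinOSS: one would
prove Proposition \ref{prop:past} below, pass to the quotient of the space of
input--time pairs that identifies equal histories, apply Stone--Weierstrass
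there, and then apply (N) to the resulting polynomial. Our argument goes from
Proposition \ref{prop:past} to (N) with neither the quotient nor
Stone--Weierstrass. It also avoids the projections and partitions of unity that
are used for functionals on Hilbert spaces \citep{krylov}.

The two devices that we use instead are classical. The increasing open cover is
the one from the usual proof of Dini's theorem. The minimum is the Lipschitz
extension formula of \citet{mcshane}, which \citet{iovino} has also used to prove
a theorem of Stone--Weierstrass type. Our contribution is the observation that
these two devices, together with (F), replace the fundamental lemma and
everything behind it.

\section{Theoretical insights}
\subsection{The oscillators determine the time and the past input}
\label{sec:past}
Append a constant channel to the input, $\bar\bu(t)=(\bu(t),1)\in\R^{p+1}$. For
$k\ge1$ put $\omega_k=k\pi/T$ and
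\begin{equation}
\label{eq:yk}
\by_k(\bu,t)=\int_0^t\sin\big(\omega_k(t-\tau)\big)\,\bar\bu(\tau)\,d\tau .
\end{equation}
Differentiating twice in $t$ gives $\by_k''=-\omega_k^2\by_k+\omega_k\bar\bu$,
with zero initial position and velocity. Hence, for every $n$, the stacked vector
$\bY_n=(\by_1,\dots,\by_n)$ is the solution of \eqref{eq:ode} with $m=n(p+1)$ and
\begin{equation}
\label{eq:weights}
\bA=\diag\big(\omega_1^2\mathrm{I}_{p+1},\dots,\omega_n^2\mathrm{I}_{p+1}\big),
\qquad
[\,\bB\mid\bb\,]=\big[\omega_1\mathrm{I}_{p+1},\dots,\omega_n\mathrm{I}_{p+1}\big]^\top .
\end{equation}

\begin{proposition}
\label{prop:past}
Let $\bu,\bv\in C_0([0,T];\R^p)$ and $t,s\in[0,T]$. If
$\by_k(\bu,t)=\by_k(\bv,s)$ for all $k\ge1$, then $t=s$ and $\bu=\bv$ on $[0,t]$.
\end{proposition}
\begin{proof}
Define the history $\bh_{\bu,t}(\tau)$ to be $\bar\bu(t-\tau)$ for
$0\le\tau\le t$ and $\mathbf{0}$ for $t<\tau\le T$. Then
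\[
\by_k(\bu,t)=\int_0^T\bh_{\bu,t}(\tau)\sin(k\pi\tau/T)\,d\tau ,
\]
so (F) gives $\bh_{\bu,t}=\bh_{\bv,s}$ outside a finite set. The last coordinates
are the indicator functions of $[0,t]$ and $[0,s]$, whence $t=s$. If $t>0$, the
other coordinates and continuity give $\bu=\bv$ on $[0,t]$. If $t=0$, then
$\bu(0)=\mathbf{0}=\bv(0)$.
\end{proof}

\subsection{Universality by compactness}
\label{sec:univ}
We can now prove the theorem. The idea is that, up to a small additive error, the
target is a Lipschitz function of finitely many oscillator positions.

\begin{theorem}[\citealp{linoss}]
\label{thm:main}
Suppose that $\Phi:C_0([0,T];\R^p)\to C_0([0,T];\R^q)$ is causal and continuous,
$K\subset C_0([0,T];\R^p)$ is compact, and $\epsilon>0$. Then some LinOSS block
\eqref{eq:ode}--\eqref{eq:readout} achieves
\[
|\Phi(\bu)(t)-\bz(t)|\le\epsilon\qquad\text{for all }\bu\in K,\ t\in[0,T].
\]
Moreover, $\bA,\bB,\bb$ can be taken as in \eqref{eq:weights}, so that $\bA$ has
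positive diagonal entries.
\end{theorem}

\begin{proof}
We may assume that $K$ is nonempty. On the compact space $X=K\times[0,T]$ put
$F(\bu,t)=\Phi(\bu)(t)$. This map is continuous, since
\[
|F(\bu,t)-F(\bv,s)|\le\|\Phi(\bu)-\Phi(\bv)\|_\infty+|\Phi(\bv)(t)-\Phi(\bv)(s)|.
\]
Each $\by_k$ is continuous on $X$ for the same reason, as \eqref{eq:yk} gives
$|\by_k(\bu,t)-\by_k(\bv,t)|\le T\|\bu-\bv\|_\infty$.

Let $\delta=\epsilon/(2\sqrt q)$, and let $U_n$ be the set of pairs
$(x,x')\in X\times X$ that satisfy
\begin{equation}
\label{eq:key}
|F(x)-F(x')|<\delta+n\,|\bY_n(x)-\bY_n(x')| .
\end{equation}
The sets $U_n$ are open and increase with $n$. They also cover $X\times X$.
Indeed, if $\by_k(x)\ne\by_k(x')$ for some $k$, the right-hand side tends to
infinity with $n$. Otherwise the left-hand side is zero, by Proposition
\ref{prop:past} and causality. By compactness, we can fix one $n$ for which
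\eqref{eq:key} holds for all $x,x'\in X$.

With $m=n(p+1)$, define $\Psi:\R^m\to\R^q$ by
\[
\Psi_j(\xi)=\min_{x'\in X}\Big(F_j(x')+n\,|\xi-\bY_n(x')|\Big),\qquad j=1,\dots,q.
\]
Each $\Psi_j$ is a minimum of $n$-Lipschitz functions and is therefore
$n$-Lipschitz. For every $x\in X$,
\[
F_j(x)-\delta\le\Psi_j(\bY_n(x))\le F_j(x),
\]
where the lower bound follows from \eqref{eq:key} and the upper bound from the
choice $x'=x$. Thus $|F-\Psi\circ\bY_n|\le\epsilon/2$ on $X$. By (N), some
network $\xi\mapsto\bW\sigma(\tilde\bW\xi+\tilde\bb)$ is within $\epsilon/2$ of
$\Psi$ on the compact set $\bY_n(X)$. This network and the weights
\eqref{eq:weights} form the required block.
\end{proof}

\begin{remark}
Because no signal is reconstructed, $\Phi$ is evaluated only on $K$. Moreover,
the condition $\bu(0)=\mathbf{0}$ serves only to make $F(\bu,0)$ independent of
$\bu$. The same proof therefore applies to any compact $K\subset C([0,T];\R^p)$
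and any causal and continuous $\Phi:K\to C([0,T];\R^q)$ for which $\Phi(\bu)(0)$
does not depend on $\bu$. This last condition is also necessary, since
$\bz(0)=\bW\sigma(\tilde\bb)$ for every input.
\end{remark}

\section{Conclusion}
We have derived the universality of LinOSS from the fact that its oscillators
hold the Fourier sine coefficients of the input history. Uniqueness of these
coefficients and compactness give inequality \eqref{eq:key}, and a minimum
converts it into a readout. The analytic estimates needed to reconstruct the
input remain useful for obtaining rates, but universality does not require them.

\newpage
\appendix
\begin{center}
{\bf Supplementary Material for:}\\
A Short Proof of Universality for Oscillatory State-Space Models
\end{center}

\section{Supplement to the theoretical insights}
\label{app}
A reader who accepts (F) and (N) can skip this appendix. It shows that for ReLU
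and $\tanh$, the two activations named by \citet{linoss}, Theorem \ref{thm:main}
needs nothing beyond calculus and compactness.

\subsection{Proof of fact (F)}
We recall the classical peak-function argument \citep[Chapter 2]{stein}, after
rescaling to $T=\pi$.

\begin{proposition*}
A piecewise continuous $g:[0,\pi]\to\R$ that is orthogonal to $\sin k\theta$ for
all $k\ge1$ vanishes at each of its points of continuity in $(0,\pi)$.
\end{proposition*}
\begin{proof}
Suppose, changing the sign of $g$ if necessary, that $g(\theta_0)>0$ at such a
point. On $[0,\pi]$, the function
$Q(\theta)=1-\frac14(\cos\theta-\cos\theta_0)^2$ takes values in $[0,1]$ and
equals $1$ only at $\theta_0$. Choose an open interval $I\ni\theta_0$ on which
$g(\theta)\sin\theta\ge\gamma>0$. Then $Q\le\rho<1$ outside $I$, while
$Q\ge\rho'>\rho$ on some open interval $J\subset I$. Since
$2\cos\theta\sin k\theta=\sin((k+1)\theta)+\sin((k-1)\theta)$, each
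$Q(\theta)^N\sin\theta$ is a linear combination of the functions $\sin k\theta$.
Hence
\[
0=\int_0^\pi g(\theta)\,Q(\theta)^N\sin\theta\,d\theta
\ge\gamma\,|J|\,(\rho')^N-\pi\,\rho^N\sup|g| ,
\]
which is false for large $N$.
\end{proof}

\subsection{A readout for ReLU and tanh without fact (N)}
The next proposition replaces the last paragraph of the proof of Theorem
\ref{thm:main}, once \eqref{eq:key} is obtained with $\delta=\epsilon/6$. It uses
the normalized weights of kernel regression \citep{nadaraya} and the familiar
fact that exponentials of linear forms are closed under products
\citep[see][]{pinkus}.

\begin{proposition}
Let $\sigma$ be ReLU or $\tanh$, and suppose that \eqref{eq:key} holds for all
$x,x'\in X$. Then there are $\bW,\tilde\bW,\tilde\bb$ such that
$|F-\bW\sigma(\tilde\bW\bY_n+\tilde\bb)|\le6\delta$ on $X$.
\end{proposition}
\begin{proof}
Put $r=\delta/n$. Choose $x_1,\dots,x_M\in X$ such that the balls of radius $r$
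about the points $\xi_i=\bY_n(x_i)$ cover $\bY_n(X)$. For $\lambda>0$ define on $X$
\[
E_i=c\,\exp\big(2\lambda\,\xi_i\cdot\bY_n-\lambda|\xi_i|^2\big),\qquad
S=\sum_{i=1}^M E_i,\qquad P=\sum_{i=1}^M E_i\,F(x_i),
\]
where the constant $c>0$ is so small that $S\le1$. Fix $x\in X$ and write
$d_i=|\bY_n(x)-\xi_i|$. The weights $E_i(x)/S(x)$ sum to one and are proportional
to $e^{-\lambda d_i^2}$. Since $\min_i d_i\le r$, an index with $d_i>2r$ has
weight at most $e^{-3\lambda r^2}$. Every other index satisfies
$|F(x)-F(x_i)|\le3\delta$ by \eqref{eq:key}. For $\lambda$ large we therefore have
\[
|F-P/S|\le3\delta+2Me^{-3\lambda r^2}\max_X|F|\le4\delta\quad\text{on }X.
\]

As $0<\min_X S\le S\le1$, the geometric series $P/S=\sum_{l\ge0}P(1-S)^l$
converges uniformly. Multiplying out a long partial sum gives a finite sum
$\sum_\nu\mathbf{c}_\nu\exp(\mathbf{a}_\nu\cdot\bY_n)$, with
$\mathbf{c}_\nu\in\R^q$ and $\mathbf{a}_\nu\in\R^m$, that is within $5\delta$ of
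$F$.

It remains to approximate $e^s$ uniformly on a bounded interval by linear
combinations of functions $\sigma(\alpha s+\beta)$. These include the constants,
because $\sigma(1)\ne0$. For ReLU, use piecewise linear interpolation. For
$\tanh$, let $R\to\infty$ in
\[
\frac{e^R}{2}\Big(1+\tanh\frac{s-R}{2}\Big)=\frac{e^s}{1+e^{s-R}} .
\]
Each $\mathbf{a}_\nu\cdot\bY_n$ is bounded on $X$. Substituting a sufficiently
good approximation for each exponential thus changes the sum by at most $\delta$
and produces a network of the required form.
\end{proof}

\end{document}
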